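\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Exact Outer Bounds on the Superdifferential\\ of a Submodular Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iyer and Bilmes bounded the superdifferential of a submodular function by a
hierarchy of polyhedra, whose $k$-th level allows $k$ insertions and $k$
deletions. The last level is always exact, and the first is exact for
$M^\natural$-concave functions. They asked what lies in between, and how the
level relates to approximation guarantees. We first give a sharp convergence
criterion: if allowing $2k$ insertions and $2k-1$ deletions does not tighten
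level $k$ at any set, then level $k$ is exact, and neither number can be
lowered. We then study maximization when level $k$ is exact. A maximizer of
size $r$ can be found with $(n+1)^k(r+1)^k$ value queries, and
$\Omega\big(\binom nk\big)$ queries are needed already for $r=k$. Under a
cardinality constraint $|X|\le m$, we solve the problem exactly for $k\le2$,
and within a factor $4m/(4m+k-1)$ for every $k$. This loss has the optimal
order: for all $4\le k\le m$, a factor $1-ck/m$ requires $2^{\Omega(m)}$
queries, where $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is \emph{submodular} if
all of its \emph{second differences}
\[
f(X+j+j')+f(X)-f(X+j)-f(X+j'),\qquad j\ne j',\quad j,j'\notin X,
\]
are nonpositive. It is \emph{normalized} if $f(\emptyset)=0$. We write
$x(S)=\sum_{j\in S}x(j)$, $1_S$ for the indicator vector of $S$, and
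$v_+=\max\{v,0\}$. Algorithms access $f$ through value queries.

\paragraph{Superdifferentials and their outer bounds:}
The superdifferential of $f$ at $X$ is
\begin{equation}\label{eq:super}
\partial^f(X)=\{x\in\mathbb R^n: f(Y)-x(Y)\le f(X)-x(X)
\ \ \forall Y\subseteq V\}.
\end{equation}
Call $(|Y\setminus X|,|X\setminus Y|)$ the \emph{type} of $(X,Y)$, and compare
types coordinatewise. For $k,l\ge1$, the outer bound $\partial^f_{k,l}(X)$
keeps only the inequalities of type at most $(k,l)$. For submodular $f$, this
is the polyhedron that Iyer and Bilmes~\cite{IB} denote by
$\partial^f_{\triangle(k+1,l+1)}(X)$. We say that \emph{level $k$ is exact} if
$\partial^f_{k,k}(X)=\partial^f(X)$ for every $X$.

\subsection{Motivation and Past Work}

The hierarchy theorem of \cite[Section 6.2.1]{IB} says that the outer bounds
are nested and end at $\partial^f(X)$. Level $1$ is exact for
$M^\natural$-concave functions \cite[Section 6.2.5]{IB}, \cite{Murota}. The
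first two open problems in \cite[Section 10]{IB} ask about the functions for
which a higher constant level is exact, about maximizing them, and about a
principled link between the outer bounds and approximation factors.

Closely related classes occur in economics. The facet normals of the
superdifferentials form the demand type of Baldwin and Klemperer~\cite{BK}, and
bounding their size leads to the $\Delta$-substitutes of Nguyen and
Vohra~\cite{NV}. See Baldwin, D\"utting, Feldman and Schlesinger~\cite{BDFS}
for a recent algorithmic treatment of demand types. When level $k$ is exact
there are $O(n^{2k})$ such normals, and one can optimize by walking along them.
We therefore do not claim the classes themselves, or polynomial time
unconstrained maximization for fixed $k$, as new.

The closest structural result is due to Cheung, Chin, Liu and
Vinzant~\cite[Proposition 3.1]{CCLV}. They show that a subdivision of the cube
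with $0/1$ vertices and no edges of Hamming length in $(\ell,2\ell]$ has no
longer edges either. For $M^\natural$-concavity, a test on three elements at a
time is classical~\cite{RGP}.

Under a cardinality constraint, $M^\natural$-concave functions can be maximized
exactly~\cite{Murota}, and they admit approximation schemes under budget
constraints~\cite{Shioura}. For general monotone submodular functions, the best
factor with polynomially many queries is $1-1/e$~\cite{NWF,NW}. We know of no
earlier tight bounds for the levels between these two cases.

\subsection{Our Contributions}

\begin{itemize}
\item We determine exactly how long the hierarchy can stall. If
$\partial^f_{k,k}=\partial^f_{2k,2k-1}$ at every set, then level $k$ is exact
(Theorem~\ref{thm:stall}). This refines the argument of \cite{CCLV}. For every
$k$ we construct a submodular function showing that neither index can be
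lowered (Theorem~\ref{thm:sharp}).

\item If level $k$ is exact and $f$ has a maximizer of size $r$, then
$(n+1)^k(r+1)^k$ queries suffice to maximize $f$. For fixed $r\ge k$, the
resulting bound $O(n^k)$ is optimal, even for randomized algorithms
(Theorems~\ref{thm:greedy} and~\ref{thm:lower}).

\item Exact maximization under $|X|\le m$ extends from level $1$ to level $2$.
At level $k$ we obtain the factor $4m/(4m+k-1)$, without assuming monotonicity
or nonnegativity (Theorem~\ref{thm:card}).

\item For all $4\le k\le m$, the factor $1-ck/m$ needs exponentially many
queries, even for monotone functions (Theorem~\ref{thm:hard}). Hence, for
$4\le k=o(m/\log m)$, the best factor achievable with $n^{O(k)}$ queries is
$1-\Theta(k/m)$.
\end{itemize}

Two cases remain open: exact constrained maximization at level $3$, and the
optimal exponent of $n$ when all maximizers are large.

\subsection{Road-Map of this paper}

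Section~\ref{sec:poly} reviews the polyhedral facts that we use.
Section~\ref{sec:outer} proves the convergence criterion and gives examples.
Section~\ref{sec:max} treats unconstrained and then constrained maximization,
and Section~\ref{sec:concl} lists open problems.

\section{Polyhedral aspects of the Superdifferential}\label{sec:poly}

The facts in this section are standard in the language of regular subdivisions
and demand types \cite{BK,CCLV}. We prove them in the form that we need.

Let $f$ be any set function. A pair of distinct sets $\{X,Y\}$ is
\emph{essential} if, for some $x\in\mathbb R^n$, the sets $X$ and $Y$ are the
only maximizers of $f-x$. We then call $X$ and $Y$ \emph{neighbors}. Define
\[
\rho(f)=\max\{|Y\setminus X| : X\text{ and }Y\text{ are neighbors}\}.
\]
Adding a constant or a modular function to $f$ does not change the essential
pairs. Geometrically, they are the bounded edges of the polyhedron
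\[
\mathcal Q_f=\operatorname{conv}\{(1_Z,f(Z)):Z\subseteq V\}
+\operatorname{cone}\{(0,-1)\},
\]
whose vertices are all the points $(1_Z,f(Z))$. A set $Z$ is \emph{between} $X$
and $Y$ if $X\cap Y\subseteq Z\subseteq X\cup Y$.

\begin{lemma}\label{lem:basic}
Let $X\ne Y$. There are neighbors $Z_i$ of $X$, all between $X$ and $Y$, and
numbers $\lambda_i>0$ such that
\begin{equation}\label{eq:cone}
1_Y-1_X=\sum_i\lambda_i(1_{Z_i}-1_X),\qquad
f(Y)-f(X)\le\sum_i\lambda_i\big(f(Z_i)-f(X)\big).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\{X,Y\}$ is not essential;
\item[(b)] \eqref{eq:cone} holds for some sets $Z_i\notin\{X,Y\}$ and some
$\lambda_i>0$;
\item[(c)] there are $\mu\in(0,1)$ and a random set $Z$, not supported on
$\{X,Y\}$, with
\[
\E 1_Z=(1-\mu)1_X+\mu1_Y,\qquad \E f(Z)\ge(1-\mu)f(X)+\mu f(Y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
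The tangent cone of $\mathcal Q_f$ at $(1_X,f(X))$ is generated by the edges at
that vertex, and an unbounded edge has direction $(0,-1)$. This gives
\eqref{eq:cone}. All vectors $1_Z-1_X$ lie in one orthant, so no cancellation
occurs and each $Z_i$ is between $X$ and $Y$.

In particular (a) implies (b). Given (b), take $\mu$ small, and let $Z=Z_i$
with probability $\mu\lambda_i$ and $Z=X$ otherwise. This gives (c). Finally,
if $X$ and $Y$ are the only maximizers of $f-x$, then a random set as in (c)
would have $\E[f(Z)-x(Z)]$ both below the maximum and at least the maximum.
\end{proof}

The random set in (c) is always between $X$ and $Y$. So whether $\{X,Y\}$ is
essential depends only on the values of $f$ between $X$ and $Y$.

A \emph{rearrangement} of $\{X,Y\}$ is a different pair $\{X',Y'\}$ with
$1_{X'}+1_{Y'}=1_X+1_Y$. It is \emph{lossless} if $f(X')+f(Y')\ge f(X)+f(Y)$.
By (c), an essential pair has no lossless rearrangement. For example, a
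submodular function has no essential pair of type $(a,0)$ with $a\ge2$, since
moving one element from $Y\setminus X$ to $X$ is lossless.

\begin{lemma}\label{lem:facets}
The polyhedron $\partial^f_{k,l}(X)$ is defined by the inequalities of the
neighbors $Y$ for which $(X,Y)$ has type at most $(k,l)$. The inequality of a
neighbor is never implied by the other inequalities in \eqref{eq:super}.
Consequently, $\partial^f_{k,l}(X)=\partial^f(X)$ for all $X$ if and only if
$\rho(f)\le\min\{k,l\}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cone}. If $X$ and $Y$ are the only
maximizers of $f-x$, then for small $\varepsilon>0$ the vector
$x-\varepsilon(1_Y-1_X)$ violates the inequality of $Y$ and no other. The last
claim follows because being neighbors is a symmetric relation.
\end{proof}

Thus level $k$ is exact precisely when $\rho(f)\le k$.

\section{Exactness of the Outer Bounds}\label{sec:outer}

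\subsection{A convergence criterion}

The next theorem certifies exactness by comparing two levels of the hierarchy.
Splitting a long edge along a triangle is the idea of \cite{CCLV}, and it gives
the type $(2k,2k)$. The optimal type comes from considering all the triangles
together.

\begin{theorem}\label{thm:stall}
Let $k\ge1$. If $\partial^f_{k,k}(X)=\partial^f_{2k,2k-1}(X)$ for every $X$,
then $\partial^f_{k,k}(X)=\partial^f(X)$ for every $X$.
\end{theorem}

\begin{proof}
Suppose that $\rho(f)>k$. Among the essential pairs whose type is not at most
$(k,k)$, choose $\{X,Y\}$ with $W=X\sd Y$ smallest. Order it so that its type
$(a,b)$ has $a\ge b$. By Lemma~\ref{lem:facets}, it is enough to show that
$(a,b)\le(2k,2k-1)$.

For $S\subseteq W$ put $g(S)=f(X\sd S)-f(X)$, and let
\[
\Pi=\{y\in\mathbb R^W: y(W)=g(W),\ y(S)\ge g(S)
\text{ for all }\emptyset\ne S\subsetneq W\}.
\]
Up to a change of sign on $X\setminus Y$, these are the vectors $x$ for which
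both $X$ and $Y$ maximize $f-x$ among the sets between them. The singleton
inequalities and the equation show that $\Pi$ is bounded. Since $\{X,Y\}$ is
essential, some point of $\Pi$ satisfies all the inequalities strictly. So
$\Pi$ has dimension $|W|-1\ge1$.

Let $S$ define a facet of $\Pi$. If the inequality of $S'$ is tight at a
relative interior point of this facet, then $1_{S'}=\alpha1_S+\beta1_W$ with
$\alpha>0$, and so $S'=S$. At such a point the maximizers are therefore exactly
$X$, $Y$ and $Z=X\sd S$. They span a triangular face, so $\{X,Z\}$ and
$\{Z,Y\}$ are essential for the restriction of $f$, and hence for $f$. By
minimality both have type at most $(k,k)$. Their types add up to $(a,b)$, so
$a,b\le2k$.

If $a=b=2k$, then every facet-defining $S$ has exactly $k$ elements in each of
$Y\setminus X$ and $X\setminus Y$. The vector
$1_{Y\setminus X}-1_{X\setminus Y}$ is then orthogonal to $1_W$ and to every
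such $1_S$. So $\Pi$ contains a line, a contradiction.
\end{proof}

The proof also shows that $\rho(f)\le k$ can be checked on the minors
$S\mapsto f(C\cup S)$ with at most $4k-1$ elements. For $k=1$ these have three
elements, as in \cite{RGP}. Both forms of the criterion are optimal.

\begin{theorem}\label{thm:sharp}
For every $k\ge1$ there is a submodular function on $4k-1$ elements with
exactly one essential pair whose type is not at most $(k,k)$. This pair has
type $(2k,2k-1)$. Hence level $k$ is not exact, although
$\partial^f_{k,k}(X)=\partial^f_{a,b}(X)$ for all $X$ and all $a\ge b\ge k$
with $(a,b)\not\ge(2k,2k-1)$.
\end{theorem}

\begin{proof}
Partition $V$ into $A$ and $B$ with $|A|=2k-1$ and $|B|=2k$. Let
$h(0)=h(2k)=2$, $h(k)=1$, and $h(i)=0$ otherwise. Define
\[
f(Z)=h(|Z\cap B|)-2(|Z|-2k+1)(|Z|-2k).
\]
The second differences of the first term are at most $4$, and those of the
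quadratic term equal $-4$. So $f$ is submodular. Its only maximizers are $A$
and $B$, so $\{A,B\}$ is essential.

Let $\{X,Y\}$ be essential, of type not at most $(k,k)$. If $|X|$ and $|Y|$
differ by at least $2$, moving an element from the larger set to the smaller
gains at least $4$ in the quadratic term and loses at most $4$ in $h$. So the
sizes differ by at most $1$. Then $X\setminus Y$ and $Y\setminus X$ are
nonempty and $|X\sd Y|\ge3$. If both differences meet $A$, or both meet $B$,
then swapping two such elements is a lossless rearrangement. We may thus assume
that $X\setminus Y\subseteq A$ and $Y\setminus X\subseteq B$.

Let $(a,b)$ be the type of $(X,Y)$. If $b=a+1$, moving an element of $A$ from
$X$ to $Y$ is lossless. Hence $b\in\{a-1,a\}$ and $a>k$. With $i=|X\cap B|$, we
have $i<k<i+a\le 2k$. Put $\mu=(k-i)/a$.

Form $Z$ from $X$ by inserting $k-i$ uniformly random elements of
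$Y\setminus X$ and deleting $\nu$ uniformly random elements of $X\setminus Y$.
Here $\nu=k-i-(a-b)$ with probability $\mu$, and $\nu=k-i$ otherwise. Then
$\E\nu=\mu b$, so $\E1_Z=(1-\mu)1_X+\mu1_Y$. The size of $Z$ is $|Y|$ in the
first case and $|X|$ in the second, and $h(|Z\cap B|)=1$. By
Lemma~\ref{lem:basic}(c), we must therefore have
\[
(1-\mu)h(i)+\mu h(i+a)>1.
\]
If $i>0$ and $i+a<2k$, the left side is $0$. If exactly one of $i=0$ and
$i+a=2k$ holds, it is $2(1-k/a)<1$. So $i=0$ and $a=2k$, which forces $X=A$ and
$Y=B$. The last claim follows from Lemma~\ref{lem:facets}.
\end{proof}

\subsection{Outer bounds for subclasses of submodular functions}

Several familiar functions have a low exact level. The first family below
contains facility location with $k$ clients, and the second contains
budget-additive functions with small integer weights.

\begin{lemma}\label{lem:examples}
Let $k\ge1$ and let $\phi$ be concave. Then $\rho(f)\le k$ in each of the
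following cases:
\begin{enumerate}
\item $f(X)=\phi(|X|)+\max\{b(S):S\subseteq X,\ |S|\le k\}$, for any set
function $b$;
\item $f(X)=\phi(w(X))$ with $w\in\{1,\dots,k\}^V$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, suppose that $|Y|\ge|X|$ and $|Y\setminus X|>k$. Let $S_X$
and $S_Y$ attain the maxima for $X$ and $Y$, and pick
$j\in Y\setminus(X\cup S_Y)$. If $|Y|>|X|$, moving $j$ to $X$ is lossless. If
$|Y|=|X|$, swapping $j$ with an element of $X\setminus(Y\cup S_X)$ is lossless.

In the second case, let $\{X,Y\}$ be essential with $\delta=w(Y)-w(X)\ge0$.
Consider the multiset of weights of $Y\setminus X$, and the multiset of weights
of $X\setminus Y$ together with $\delta$ ones. They have equal sums. A nonempty
proper pair of submultisets with equal sums would give a lossless
rearrangement, by concavity. Lambert's bound~\cite{Lambert} says that two
multisets from $\{1,\dots,k\}$ with equal sums and no such pair have at most
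$k$ members each.
\end{proof}

The condition $\rho\le k$ is also preserved by sums over disjoint ground sets,
since a pair that differs in two summands has a lossless rearrangement.

\section{Exact Outer Bounds and submodular maximization}\label{sec:max}

In this section, the functions to be maximized are normalized and submodular.
All our lower bounds use the usual hidden-set argument (cf.~\cite{NW}).

\begin{lemma}\label{lem:hide}
Let $T$ be random, and suppose that $f_T$ agrees with a fixed function $f_*$
outside a family $\mathcal I_T$ of sets. If $\Pr[X\in\mathcal I_T]\le\eta$ for
every $X$, then an algorithm making $q$ queries to $f_T$ outputs a member of
$\mathcal I_T$ with probability at most $(q+1)\eta$.
\end{lemma}

\begin{proof}
Fix the algorithm's random choices and run it on $f_*$, allowing $q$ queries.
With probability at least $1-(q+1)\eta$, neither its queries nor its output lie
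in $\mathcal I_T$. In that event the run on $f_T$ is identical.
\end{proof}

\subsection{Unconstrained submodular maximization}

Suppose that $\rho(f)\le k$, and put $\kappa=\max\{1,k-1\}$. We use the
following \emph{exchange greedy} algorithm, which is a form of the shadow pivot
rule for $0/1$ polytopes~\cite{BDKS}. Start from $X_0=\emptyset$. If
$X_i\ne V$, compute
\[
\lambda_i=\max\left\{\frac{f(Y)-f(X_i)}{|Y|-|X_i|}:
|Y\setminus X_i|\le k,\ 1\le|Y|-|X_i|\le\kappa\right\}.
\]
If $X_i=V$ or $\lambda_i\le0$, return $X_i$. Otherwise let $X_{i+1}$ attain the
maximum.

\begin{theorem}\label{thm:greedy}
Let $\rho(f)\le k$. Then $X_i$ and $X_{i+1}$, whenever defined, maximize
$f(X)-\lambda_i|X|$. The algorithm returns a maximizer of $f$ of the smallest
possible size $r$, and it makes at most $(n+1)^k(r+1)^k$ queries.
\end{theorem}

\begin{proof}
Choose $\lambda_{-1}>0$ so large that $\emptyset$ maximizes
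$f(X)-\lambda_{-1}|X|$. Suppose that $X_i$ maximizes $f(X)-\lambda_{i-1}|X|$.
Then $\lambda_i\le\lambda_{i-1}$. Let $Y$ be a neighbor of $X_i$. If
$|Y|\le|X_i|$, then
\[
f(Y)-f(X_i)\le\lambda_{i-1}(|Y|-|X_i|)\le\lambda_i(|Y|-|X_i|).
\]
If $|Y|>|X_i|$, then $Y$ is a candidate in the definition of $\lambda_i$,
because no essential pair has type $(a,0)$ with $a\ge2$. So the same bound
holds. By Lemma~\ref{lem:facets}, $\lambda_i1_V\in\partial^f(X_i)$. Since
$X_{i+1}$ ties with $X_i$, the first claim follows by induction.

The returned set $X_i$ is optimal for the multiplier $\lambda_{i-1}>0$. It
either equals $V$ or is also optimal for $\lambda_i\le0$. In both cases it
maximizes $f$, and optimality for a positive multiplier rules out a smaller
maximizer. There are at most $r+1$ rounds. A candidate inserts at most $k$
elements and deletes at most $k-1$, so each round has at most
$(n+1)^k(r+1)^{k-1}$ candidates.
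\end{proof}

For the lower bound, a bonus on all supersets of a hidden $k$-set would be easy
to locate with large queries. We order the elements so that each query tests
only one $k$-set.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$. Any algorithm that maximizes every submodular $f$ with
$\rho(f)\le k$, with probability at least $1/2$, needs at least
$\frac12\binom nk-1$ queries. This holds even if $f$ is promised to have a
unique maximizer, of size $k$.
\end{theorem}

\begin{proof}
Let $p(j)=j$, and let $\operatorname{top}(X)$ consist of the $\min\{k,|X|\}$
largest elements of $X$. For a $k$-set $T$, define
\[
f_T(X)=p(\operatorname{top}(X))+\tfrac12\mathbf 1[\operatorname{top}(X)=T]
-p(X)-(|X|-k)^2+k^2 .
\]
The first term is a weighted rank function of a uniform matroid, so it is
submodular. The second has second differences at most $1$, and the quadratic
term has second differences $-2$. Hence $f_T$ is submodular.

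Among the subsets of $X$ of size at most $k$, the set $\operatorname{top}(X)$
maximizes $p$ by a margin of at least $1$. So the first two terms add up to
\[
\max\{p(S)+\tfrac12\mathbf 1[S=T]:S\subseteq X,\ |S|\le k\},
\]
and $\rho(f_T)\le k$ by Lemma~\ref{lem:examples}. We have
$f_T(T)=k^2+\frac12$, and all other values are at most $k^2$. Apply
Lemma~\ref{lem:hide} with $T$ uniform and
$\mathcal I_T=\{X:\operatorname{top}(X)=T\}$.
\end{proof}

\subsection{Constrained submodular maximization}

Let $m\ge1$, $\mathcal C=\{X:|X|\le m\}$ and $\OPT=\max_{X\in\mathcal C}f(X)$.
Following \cite[Section 8.2]{IB}, we define $\partial^f_{\mathcal C}(X)$ and
$\partial^f_{\mathcal C,k,l}(X)$ by keeping only the inequalities of sets
$Y\in\mathcal C$.

\subsubsection{Exact and approximate guarantees}

\begin{theorem}\label{thm:card}
Let $\rho(f)\le k$. With $O((n+1)^k(m+1)^k)$ queries one can find
$X\in\mathcal C$ such that $f(X)=\OPT$ if $k\le2$, and in general
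\[
f(X)\ge\frac{4m}{4m+k-1}\,\OPT .
\]
\end{theorem}

\begin{proof}
Run the exchange greedy algorithm until it stops or leaves $\mathcal C$. If it
stops in $\mathcal C$, it has found a global maximizer. Otherwise there is an
index $i$ with $\lambda=\lambda_i>0$ and
\[
|X_i|=m-\alpha,\quad |X_{i+1}|=m+\beta,\qquad
\alpha\ge0,\quad\beta\ge1,\quad\alpha+\beta\le\kappa .
\]
By Theorem~\ref{thm:greedy}, $U=f(X_i)+\lambda\alpha$ satisfies
$U\ge\OPT\ge0$. If $k\le2$, then $\alpha=0$ and $X_i$ is optimal.

Let $k\ge3$. Submodularity gives $\sum_{j\in S}(f(S)-f(S-j))\le f(S)$, so every
nonempty $S$ has an element $j$ with $f(S-j)\ge(1-1/|S|)f(S)$. Deleting $\beta$
elements from $X_{i+1}$ in this way gives an $m$-set $Z$ with
$f(Z)\ge\frac m{m+\beta}f(X_{i+1})$. The better set $X$ of $X_i$ and $Z$
satisfies
\[
f(X)\ge U-\lambda\alpha,\qquad (1+\beta/m)f(X)\ge U+\lambda\beta .
\]
Multiplying these by $\beta$ and $\alpha$ and adding, we get
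\[
\Big(1+\frac{\alpha\beta}{(\alpha+\beta)m}\Big)f(X)\ge U .
\]
Finally, $\alpha\beta/(\alpha+\beta)\le(\alpha+\beta)/4\le(k-1)/4$.
\end{proof}

At level $2$ the constrained superdifferential also has a short description.

\begin{proposition}\label{prop:constr}
If $\rho(f)\le2$, then
$\partial^f_{\mathcal C}(X)=\partial^f_{\mathcal C,3,3}(X)$ for every
$X\in\mathcal C$.
\end{proposition}

\begin{proof}
Neighbors differ in size by at most one. Hence intersecting $\mathcal Q_f$ with
the half-space $\{(z,v):z(V)\le m\}$ creates no new vertex. A new bounded edge
joins two $m$-sets $X,Y$ and is a diagonal of a bounded two-dimensional face of
$\mathcal Q_f$ that crosses the hyperplane $z(V)=m$. A $0/1$ polygon has at
most four vertices, so $X$ and $Y$ have a common neighbor $Z$ of size $m+1$.
Thus $|Y\setminus X|\le|Y\setminus Z|+|Z\setminus X|\le1+2$. All bounded edges
of the intersection therefore have type at most $(3,3)$. The tangent cone
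argument of Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\subsubsection{A matching lower bound}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for all
$4\le k\le m$. Consider an algorithm that, for every monotone submodular $f$
with $\rho(f)\le k$ and $n\le2m+2$, returns with probability at least $1/2$ a
set in $\mathcal C$ of value at least $(1-ck/m)\OPT$. Then the algorithm makes
$2^{\Omega(m)}$ queries.
\end{theorem}

We use two constructions. The first reaches level $4$, and the second gives the
linear dependence on $k$. The first lowers the values at sets no two of which
are neighbors, as in the construction of sparse paving matroids and in
\cite[Theorem 5.2]{CCLV}. The additional difficulty here is to keep the
function submodular on all of $2^V$.

\begin{lemma}\label{lem:four}
Let $m\ge4$. For monotone submodular functions with $\rho\le4$ and $n\le2m+2$,
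beating the factor $1-1/(28m)$ with probability $1/2$ takes at least
$2^{\lfloor m/3\rfloor-1}-1$ queries.
\end{lemma}

\begin{proof}
Let $V$ consist of $N=\lceil2m/3\rceil$ blocks $G_i=\{a_i,a_i',b_i\}$, with
weights $w(a_i)=w(a_i')=1$ and $w(b_i)=2$. Put
\[
u_i(X)=w(X\cap G_i)-2,\qquad \sigma_i(X)=\operatorname{sign}u_i(X),
\]
\[
g(X)=-3\sum_iu_i(X)^2-\Big|\sum_i\sigma_i(X)\Big| .
\]
Call $X$ \emph{balanced} if each $X\cap G_i$ is $\{a_i,a_i'\}$ or $\{b_i\}$.
Then $g=0$ on balanced sets and $g\le-3$ elsewhere. Let $\mathcal T$ be the
family of balanced $m$-sets, so that
$|\mathcal T|=\binom N{\lfloor m/3\rfloor}\ge2^{\lfloor m/3\rfloor}$. For
$\mathcal F\subseteq\mathcal T$, let
$g_{\mathcal F}(X)=g(X)-\mathbf 1[X\in\mathcal F]$.

\emph{Submodularity.} Consider the second difference of $g_{\mathcal F}$ at
$X,j,j'$. If $j$ and $j'$ share a block, the three terms of $g_{\mathcal F}$
contribute at most $-6$, $4$ and $2$. Otherwise the first term contributes $0$.
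The second contributes at most $0$, since each $\sigma_i$ is monotone and
$-|\cdot|$ is concave. The third contributes at most $2$, and it is positive
only if $X+j$ or $X+j'$ is balanced. In that case $\sum_i\sigma_i$ takes the
values $-1,0,0,1$ on the four sets, so the second term contributes $-2$.

\emph{Essential pairs of $g$.} Let $\{X,Y\}$ be essential for $g$. In each
block, the elements of $X\sd Y$ are split between $X$ and $Y$ as evenly as
possible by weight. Otherwise, a more even split would gain at least $6$ in the
first term and lose at most $4$ in the second. So each block contributes at
most $(1,1)$ to the type, unless it is a \emph{flip} between $\{a_i,a_i'\}$ and
$\{b_i\}$.

For the blocks in which $X$ and $Y$ differ, let
$\delta_i=\sigma_i(Y)-\sigma_i(X)\in[-2,2]$. We may assume that
$\delta=\sum_i\delta_i\ge0$. No nonempty proper subfamily has its sum in
$[0,\delta]$, since exchanging those blocks between $X$ and $Y$ would be
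lossless. If at least two blocks differ, then no $\delta_i$ is zero and each
positive $\delta_i$ exceeds $\delta$. So $\delta\le1$, and the list of the
$\delta_i$ is one of
\[
(2,-1),\quad(1,-1),\quad(2,-2),\quad\pm(2,-1,-1).
\]
A flip has $\delta_i=0$, so it occurs only alone. This has three consequences.
First, $\rho(g)\le3$. Second, if one of the two sets is balanced, then all
$|\delta_i|\le1$ and the type is at most $(2,2)$. Third, no two members of
$\mathcal T$ are neighbors, since they differ by at least two flips.

\emph{Essential pairs of $g_{\mathcal F}$.} Suppose that we lower a set
function at one set $S$. If $X\ne S$ was not a neighbor of $S$, then $X$ gains
no neighbor. Indeed, for a non-neighbor $Y$ of $X$, the certificate
\eqref{eq:cone} uses only old neighbors of $X$ on its right side, and so it
remains valid. Every new essential pair therefore consists of two old neighbors
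of $S$.

Now lower the members of $\mathcal F$ one at a time. By induction, no member of
$\mathcal T$ ever gains a neighbor. So an essential pair $\{X,Y\}$ of
$g_{\mathcal F}$ is either essential for $g$, or consists of two $g$-neighbors
of some $S\in\mathcal T$. In the latter case
$|Y\setminus X|\le|Y\setminus S|+|S\setminus X|\le4$. Hence
$\rho(g_{\mathcal F})\le4$.

\emph{The hidden set.} For $T\in\mathcal T$, let
\[
f_T(X)=g_{\mathcal T\setminus\{T\}}(X)+15|X|+13N .
\]
This function is normalized. It is monotone because the marginal values of
$g_{\mathcal F}$ are at least $-12-2-1$. We have $f_T(T)=15m+13N\le28m$, and
every other set in $\mathcal C$ is worse by at least $1$. Apply
Lemma~\ref{lem:hide} with $T$ uniform in $\mathcal T$ and
$\mathcal I_T=\{T\}$.
\end{proof}

If $3$ divides $m$, then $V\setminus T\in\mathcal T$, and $T$ is the only
better feasible set. So $0$ lies in
$\partial^{f_T}_{\mathcal C,m-1,m-1}(V\setminus T)$ but not in
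$\partial^{f_T}_{\mathcal C}(V\setminus T)$. In contrast with
Proposition~\ref{prop:constr}, the constrained hierarchy of a function with
$\rho\le4$ can thus be inexact until its last level.

The second construction places bumps periodically, alternately above and below
the size $m$. An average of these bumps dominates a smaller bump at a hidden
$m$-set. This prevents the hidden bump from creating distant neighbors. We have
not optimized the constants.

\begin{lemma}\label{lem:scaled}
Let $K$ be an integer with $1\le K\le m/10$. For monotone submodular functions
with $\rho\le4000K$ and $n=2m$, beating the factor $1-K/(320000\,m)$ with
probability $1/2$ takes at least $2^{m/2-1}/(m+1)-1$ queries.
\end{lemma}

\begin{proof}
Let $V$ consist of $m$ blocks $\{a_i,b_i\}$, and let $A=\{a_1,\dots,a_m\}$. A
block is \emph{empty} or \emph{full} in $X$ if $X$ contains none or both of its
elements. Let $d(X)$ be the number of empty blocks, and put
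\[
s(X)=|X|-m,\qquad t(X)=|X\cap A|-\lfloor m/2\rfloor .
\]
The number of full blocks is $s(X)+d(X)$. Let $\mathcal T$ be the family of
sets with $s=t=d=0$. Set $R=100K$, $L=400K$ and $\Lambda=40000K$. Let
$H(v)=v^2$ for $|v|\le L$, and $H(v)=2L|v|-L^2$ otherwise. For $z\in\mathbb Z$
and $T\in\mathcal T$, define the set functions
\begin{align*}
g&=-20H(s)-\Lambda(s-L)_+-2\Lambda(d-L)_+,\\
u_z&=|t-2Rz|+|s-3K(-1)^z|+(d-4K)_+,\\
P&=\sum_{z\in\mathbb Z}(R-u_z)_+^2,\\
P_T(X)&=(K-|X\sd T|)_+^2,\\
g_T&=g+P+P_T .
\end{align*}
At most one term of $P$ is nonzero at any set, and $g+P$ depends only on $s$,
$d$ and $t\bmod4R$. Call $X$ \emph{active} if $P(X)+P_T(X)>0$. An active set
has
\begin{equation}\label{eq:active}
|s|<103K,\qquad d<104K,\qquad s+d<207K .
\end{equation}
Inserting an element changes each $u_z$ by at most $3$. It therefore changes
$Q=P+P_T-20H(s)$ by at most $12R+2K+40L\le\Lambda/2$.

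The function $m-d$ is the rank function of a partition matroid. So for every
integer $\ell\ge0$, the function $-(d-\ell)_+$ is, up to a constant, the rank
function of a truncation of this matroid. A nonnegative multiple of a matroid
rank function plus a concave function of $|X|$ is $M^\natural$-concave
\cite[Chapter 6]{Murota}. Hence $g$ is submodular and $\rho(g)=1$. Also, each
$u_z$ is a sum of three supermodular functions.

\emph{Submodularity.} Let $u$ be supermodular with marginal values in
$[-\gamma,\gamma]$. Let $\psi$ be nonincreasing with a $2$-Lipschitz
derivative. Write $v=u(X)$, $v+p=u(X+j)$ and $v+p'=u(X+j')$. Since
$u(X+j+j')\ge v+p+p'$, the second difference of $\psi\circ u$ is at most
\[
\psi(v+p+p')+\psi(v)-\psi(v+p)-\psi(v+p')\le2\gamma^2 .
\]
At most two terms of $P$ are nonzero on the four sets of a second difference.
So the second differences of $P+P_T$ are at most $2\cdot18+2=38$. If one of the
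four sets is active, then all four have $|s|\le L$, and the second difference
of $g$ is at most $-40$. If none is active, then $g_T=g$ on all four. Thus
$g_T$ is submodular.

\emph{Essential pairs.} Suppose that $\{X,Y\}$ is essential for $g_T$ and that
$\max\{|X\setminus Y|,|Y\setminus X|\}>4000K$. The pair is not essential for
$g$, and $g_T\ge g$. If neither set were active, the certificate of
Lemma~\ref{lem:basic}(c) would carry over from $g$ to $g_T$. Moreover, $P_T$ is
positive on at most one of the two sets. We may therefore assume that $X$ is
active and $P_T(Y)=0$.

If $s(Y)>L$, then by \eqref{eq:active} some block is full in $Y$ but not in
$X$. Move an element of it that $X$ lacks from $Y$ to $X$. This gains $\Lambda$
in the term $-\Lambda(s-L)_+$, increases $d$ on neither set, and loses at most
$\Lambda$ in $Q$.

If $d(Y)>L$, some block is empty in $Y$ but not in $X$. Move an element of it
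from $X$ to $Y$. This gains $2\Lambda$ in the term $-2\Lambda(d-L)_+$, and
loses at most $\Lambda$ in each of $-\Lambda(s-L)_+$ and $Q$.

Both rearrangements are lossless, so $s(Y),d(Y)\le L$. Hence fewer than
$311K+3L=1511K$ blocks are empty or full in $X$ or in $Y$. Let $F$ be the set
of blocks in which $X$ has just one element and $Y$ has just the other. Then
$|F|>4000K-3022K=978K$.

Let $S\in\{X,Y\}$, let $\sigma\in\{-3K,0,3K\}$, and let $\tau$ be a residue
modulo $4R$. There is a random set $S^{\sigma,\tau}$ with the following
properties:
\begin{itemize}
\item it agrees with $S$ outside $F$ and has $t\equiv\tau\pmod{4R}$;
\item exactly $\sigma_+$ blocks of $F$ are full and exactly $(-\sigma)_+$ are
empty;
\item in each block of $F$, it contains $a_i$ with probability $1/2$ and $b_i$
with probability $1/2+\sigma/|F|$.
\end{itemize}
To see this, note that the second property allows the number of elements of $A$
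chosen in $F$ to be any integer in $[3K,|F|-3K]$. The first property fixes this
number modulo $4R$. Since $|F|/2-3K\ge4R$, there are allowed values on both
sides of $|F|/2$. Mix two of them to get the mean $|F|/2$, and permute the
blocks of $F$ uniformly at random. The resulting set takes more than two
values.

Let $Y'=Y^{0,t(Y)}$. The function $g+P$ has the same value at $Y'$ and $Y$, so
$g_T(Y')\ge g_T(Y)$. If $P_T(X)=0$, define $X'=X^{0,t(X)}$ in the same way.

If $P_T(X)>0$, then $|s(X)|<K$ and $d(X)<K$. Let $X'$ be $X^{3K,0}$ or
$X^{-3K,2R}$, each with probability $1/2$. In both cases $u_z(X')=|s(X)|$ for
some $z$, so $P(X')\ge(99K)^2$. On the other hand $u_z(X)>2K$ for all $z$, so
$P(X)\le(98K)^2$. Also $\E g(X')=g(X)-20(3K)^2$. Since $P_T(X)\le K^2$,
\[
\E g_T(X')-g_T(X)\ge(99^2-98^2-180-1)K^2>0 .
\]

In either case, let $Z$ be $X'$ or $Y'$ with equal probability. Then
$\E1_Z=(1_X+1_Y)/2$ and $\E g_T(Z)\ge(g_T(X)+g_T(Y))/2$. This contradicts
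Lemma~\ref{lem:basic}. Therefore $\rho(g_T)\le4000K$.

\emph{The hidden set.} Let
\[
f_*(X)=(g+P)(X)-(g+P)(\emptyset)+4\Lambda|X|,\qquad f_T=f_*+P_T .
\]
Both functions are normalized, and their marginal values lie in $[0,8\Lambda]$.
On $m$-sets we have $g\le0$ and $P\le(97K)^2$, with equality at $T$. By
monotonicity, $T$ maximizes $f_*$ over $\mathcal C$. So every set of
$\mathcal C$ outside $\mathcal I_T=\{X:|X\sd T|<K\}$ has $f_T$-value at most
$f_T(T)-K^2$, while $\OPT=f_T(T)\le8\Lambda m=320000Km$.

Two members of $\mathcal T$ at distance less than $K$ from the same set $X$
differ in fewer than $K$ blocks. So $X\in\mathcal I_T$ for at most
$\sum_{i<K}\binom mi\le2^{m/2}$ sets $T$, where we used $K\le m/10$. Since
$|\mathcal T|=\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$, Lemma~\ref{lem:hide}
applies with $\eta=(m+1)2^{-m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
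Take $c=10^{-10}$. For $4\le k<4000$, use Lemma~\ref{lem:four}. For $k\ge4000$,
use Lemma~\ref{lem:scaled} with $K=\lfloor k/4000\rfloor$, which satisfies
$k/8000\le K\le m/10$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We gave a sharp criterion for the convergence of the outer bounds on the
superdifferential. The level $k$ at which they converge determines the query
exponent for finding small maximizers. For $k\ge4$ it also determines the order
of the loss under a cardinality constraint. We leave the following questions
open.

\begin{itemize}
\item Exact maximization under a cardinality constraint takes polynomially many
queries at level $2$ and exponentially many at level $4$. At level $3$,
Theorem~\ref{thm:card} gives the factor $2m/(2m+1)$. Can the optimum be found
in polynomial time?

\item Without a bound on the size of a maximizer, the query complexity at a
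fixed level $k$ lies between $\Omega(n^k)$ and $O(n^{2k})$. What is the correct
exponent?

\item What is the best constant in the factor $1-\Theta(k/m)$?
\end{itemize}

\end{document}
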